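\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[theorem]
\newtheorem{definition}{Definition}

\begin{document}

\title{Short proofs of logarithmic regret\\ under a lying oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the sequential prediction problem of Samanta, Karamchandani and Nair, in which the log-loss carries an extra $k\log\log$ term that accounts for $k$ lies by an oracle. We give a short proof of their regret bound for the add-$\beta$ estimator on i.i.d.\ sequences. The proof uses one Taylor expansion and three moments of the binomial distribution. It needs no splitting into events and no tail bounds, and it identifies the exact coefficient of $\log n$. The same two derivatives of the loss yield their exp-concavity constant, and a standard volume argument then gives their bound for adversarial sequences at every horizon $n\ge2$.
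\end{abstract}

\section{Introduction}

In sequential probability assignment, a learner announces a distribution $p_t$ on $m$ symbols and is charged according to the mass it placed on the next outcome $y_t$. The usual charge is the log-loss $\log(1/p_t(y_t))$ \cite{CL}. This is roughly the number of Yes/No questions needed to find $y_t$ with a search designed for $p_t$. Dagan, Filmus, Kane and Moran \cite{DFKM} showed that $k$ false answers lengthen such a search by a term of order $k\log\log(1/p_t(y_t))$.

Samanta, Karamchandani and Nair \cite{SKN} added this term to the loss and proved logarithmic regret in two settings. Their Theorem~1 concerns the add-$\beta$ estimator on an i.i.d.\ source. Its proof, the only one we know for $k>0$, makes three successive decompositions: into seen and unseen symbols, into the uniform and empirical parts of the estimator, and into typical and atypical counts. The pieces are estimated with a Chernoff bound and two lemmas of Arnal, Cabannes and Perchet \cite{ACP}.

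We show that none of these decompositions is needed. The difficulty they address is that the loss is unbounded near probability zero. However, the loss grows only logarithmically there, so its second-order Taylor remainder is bounded on \emph{all} of $(0,1]$ by a cube times a logarithm. Every probability assigned by the estimator in round $t$ is at least of order $1/t$, so this logarithm is $O(\ln t)$ on every sample path. The expected remainder is therefore $O(t^{-3/2}\ln t)$, which is summable. The bias and variance of the estimator then determine the regret up to $O(1)$.

The tools are classical. Taking expectations in a Taylor expansion is the delta method for moments \cite{Oehlert,Khan}. Gr\"unwald and de Rooij \cite{GdR} applied it to the cumulative log-loss of smoothed plug-in predictors, and showed that the remainders are summable by controlling fourth derivatives near the boundary. Bondaschi and Gastpar \cite[Lemma~20]{BG} expand the one-step log-loss regret of the binary add-$\beta$ estimator, using the logarithmic bound on the loss to handle an exceptional event. We follow the same plan, but put the logarithm into the remainder bound itself, which avoids both the derivative estimates and the exceptional event.

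We also reprove the adversarial results of \cite{SKN}, which concern the Exponentially Weighted Online Optimizer (EWOO) of Hazan, Agarwal and Kale \cite{HAK}. Here we use the standard second-derivative test for exp-concavity \cite[Ch.~4]{Hazan} and the shrunken-simplex argument of Blum and Kalai \cite{BK}, which also underlies the analysis in \cite{HAK}. All proofs are given in full in Section~\ref{Sec:Proofs}, and none relies on a cited result.

\section{Problem Formulation}

\subsection{General Model}
The model is that of \cite{SKN}. Let $m\ge2$, and let $\mathcal D$ be the simplex of distributions on $[m]=\{1,\dots,m\}$. In round $t\in[n]$, the learner knows $y_1,\dots,y_{t-1}\in[m]$, chooses $p_t\in\mathcal D$, and then pays $f(p_t(y_t))$. Throughout, $\log$ has base $2$ and $\ln$ has base $e$.

\subsection{Stochastic regret}
When the outcomes are i.i.d.\ with law $p$, the benchmark is $p$ itself:
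\begin{equation}
R_n^S=\sum_{t=1}^n\sum_{j=1}^m p(j)\,E\big[f(p_t(j))-f(p(j))\big].
\label{Eqn:RS}
\end{equation}
As in \cite{SKN}, constants in $O(\cdot)$ may depend on $p,m,\beta,k,c$, but not on $t$ or $n$.

\subsection{Worst-case regret}
When the outcomes are arbitrary, the benchmark may depend on the whole sequence:
\begin{equation}
R_n^A=\max_{y_1,\dots,y_n}\ \sup_{p\in\mathcal D}\ \sum_{t=1}^n\big[f(p_t(y_t))-f(p(y_t))\big].
\end{equation}

\subsection{Loss Function}
For constants $k\ge0$ and $c\ge1$, the loss is
\begin{equation}
f(x)=\log\frac1x+k\log\log\Big(\frac1x+c\Big),
\end{equation}
with $f(0)=\infty$. It is smooth on $(0,\infty)$. Put
\[
F=(\ln2)f,\qquad L=\ln\Big(\frac1x+c\Big),\qquad h=(1+cx)L .
\]
Then $F=-\ln x+k\ln L+\text{const}$, while $xL'=-1/(1+cx)$ and $xh'=cxL-1$. Differentiating twice gives
\begin{align}
-xF'(x)&=1+\frac kh,\label{Eqn:F1}\\
x^2F''(x)&=1+\frac kh+\frac{k(cxL-1)}{h^2}\ \le\ 1+\frac{2k}h,
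\label{Eqn:F2}
\end{align}
where the inequality uses $cxL\le h$. Also, for $x\in(0,1]$,
\begin{equation}
h(x)\ge(1+x)\ln(1+1/x)\ge2\ln2,
\label{Eqn:h}
\end{equation}
since the middle expression has derivative $\ln(1+1/x)-1/x<0$.

\section{Stochastic Setting}

Let $N_{j,t-1}$ count the occurrences of $j$ before round $t$. For $\beta>0$, the add-$\beta$ estimator is
\begin{equation}
p_t(j)=\frac{N_{j,t-1}+\beta}{t-1+m\beta}.
\end{equation}
Write $p_{\min}$ and $p_{\max}$ for the smallest and largest of the $p(j)$, and set $l=(1/p_{\max}+c)\ln(1/p_{\max}+c)$.

\begin{theorem}
\label{Thm1}
If $p_{\min}>0$, the add-$\beta$ estimator satisfies
\begin{equation}
R_n^S=K\log n+O(1),\qquad K=\sum_{j=1}^m\kappa(p(j)),
\label{Eqn:exact}
\end{equation}
where $\kappa(x)=\beta(1-mx)\,xF'(x)+\frac12(1-x)\,x^2F''(x)$. Moreover,
\begin{equation}
K\le\frac{m-1}2+\frac kl\Big(m^2\beta+\frac m{p_{\min}}\Big).
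\label{Eqn:K}
\end{equation}
In particular, for $m\beta\ge1$,
\begin{equation}
\begin{split}
R_n^S\le{}&\bigg(m\beta\log m+\frac{4m}{\ln2}
+\frac k{(\ln2)\,l}\Big(m^2\beta+\frac{8m}{p_{\min}}\Big)\bigg)\\
&\times\ln\Big(\frac{n-1}{\lfloor m\beta\rfloor}+1\Big)+O(1).
\end{split}
\label{Eqn:SKN}
\end{equation}
\end{theorem}

The proof is in Section~\ref{Sec:P1}. Inequality \eqref{Eqn:SKN} is Theorem~1 of \cite{SKN}. It gives no finite bound when $m\beta<1$, whereas \eqref{Eqn:exact} and \eqref{Eqn:K} hold for every $\beta>0$. At $k=0$ we recover the familiar coefficient $K=(m-1)/2$ for log-loss \cite{CB}.

\begin{remark}
The factor $1/p_{\min}$ can be removed from the coefficient. Inserting \eqref{Eqn:h} into \eqref{Eqn:Ksum} below gives
\[
K\le\frac{m-1}2+\frac{km(\beta+1)}{2\ln2}.
\]
\end{remark}

\begin{remark}
If only $r<m$ symbols have positive probability, the proof of \eqref{Eqn:exact} applies with the sum restricted to those symbols. The bound \eqref{Eqn:SKN} is then infinite for $k>0$. For $k=0$ it still holds, because $K=\beta(m-r)+(r-1)/2$ and $m-1\le m\ln m$.
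\end{remark}

\section{Adversarial Setting}

\begin{definition}
For $\alpha>0$, a convex function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.
\end{definition}

The next statement contains Theorem~2 of \cite{SKN} and the remark that follows it.

\begin{theorem}
\label{Thm2}
Let $\gamma(c)=\min_{x\in(0,1]}h(x)$, and define
\begin{align*}
a^*&=\min_{x\in(0,1]}\frac{h^2+k(1+2cx)L-k}{(h+k)^2},\\
a^{**}&=1-\frac k{\gamma(c)+k}-\frac k{(\gamma(c)+k)^2}.
\end{align*}
Then $f$ is convex on $(0,1]$, and for $a>0$ it is $(a\ln2)$-exp-concave there if and only if $a\le a^*$. Furthermore $a^*\ge a^{**}>0$, and $a^{**}\ge(2\ln2-1)/k$ when $k\ge1$.
\end{theorem}

Let $P$ be uniformly distributed on $\mathcal D$. With parameter $\alpha$, EWOO predicts
\begin{equation}
p_t=\frac{E[P\,w_t(P)]}{E[w_t(P)]},\qquad
w_t(p)=\prod_{\tau<t}e^{-\alpha f(p(y_\tau))}.
\label{Eqn:EWOO}
\end{equation}

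\begin{theorem}
\label{Thm3}
For $0<a\le a^*$ and $\alpha=a\ln2$, EWOO satisfies
\begin{equation}
R_n^A\le\frac1a\log\binom{n+m-1}{m-1}
\label{Eqn:adv}
\end{equation}
for all $n\ge1$. In particular, $R_n^A\le(m/a)\log n$ for $n\ge2$.
\end{theorem}

Theorem~3 of \cite{SKN} states that $R_n^A\le(m\log n+2\log e)/a^*$, which follows for $n\ge2$ by taking $a=a^*$. The horizon $n=1$ has to be excluded from that statement. Indeed, for $k=0$ we have $a^*=1$, and the uniform first prediction has regret $\log m$, which exceeds $2\log e$ once $m\ge8$.

\section{Concluding Remarks}

Both regret bounds of \cite{SKN} come from the first two derivatives of the loss. In the stochastic setting they multiply the bias and the variance, and in the adversarial setting the ratio $F''/(F')^2$ fixes the learning rate. Theorem~\ref{Thm1} is exact for a given estimator and a fixed source. We do not claim that its $O(1)$ term is uniform in $p$, and we do not address lower bounds that apply to all learners.

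\begin{thebibliography}{00}

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{DFKM} Y. Dagan, Y. Filmus, D. Kane, and S. Moran, ``The entropy of lies: playing twenty questions with a liar,'' arXiv:1811.02177, 2018.

\bibitem{SKN} P. Samanta, N. Karamchandani, and J. Nair, ``Sequence prediction under a lying oracle,'' arXiv:2608.14102, 2026.

\bibitem{ACP} C. Arnal, V. Cabannes, and V. Perchet, ``Mode estimation with partial feedback,'' arXiv:2402.13079, 2024.

\bibitem{Oehlert} G. W. Oehlert, ``A note on the delta method,'' \emph{The American Statistician}, vol. 46, no. 1, pp. 27--29, 1992.

\bibitem{Khan} R. A. Khan, ``Approximation for the expectation of a function of the sample mean,'' \emph{Statistics}, vol. 38, no. 2, 2004.

\bibitem{GdR} P. Gr\"unwald and S. de Rooij, ``Asymptotic log-loss of prequential maximum likelihood codes,'' arXiv:cs/0502004, 2005.

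\bibitem{BG} M. Bondaschi and M. Gastpar, ``Batch universal prediction via conditional additive smoothing,'' arXiv:2610.41859, 2026.

\bibitem{HAK} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol. 69, pp. 169--192, 2007.

\bibitem{Hazan} E. Hazan, ``Introduction to online convex optimization,'' arXiv:1909.05207.

\bibitem{BK} A. Blum and A. Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, vol. 35, pp. 193--205, 1999.

\bibitem{CB} B. S. Clarke and A. R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Transactions on Information Theory}, vol. 36, no. 3, pp. 453--471, 1990.

\end{thebibliography}

\section{Proofs}
\label{Sec:Proofs}

\subsection{Proof of Theorem~\ref{Thm1}}
\label{Sec:P1}

\begin{proof}
Fix $j$ and let $x=p(j)$. For $q\in(0,1]$, put $\delta=q-x$ and define the remainder $\rho$ by
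\begin{equation}
F(q)-F(x)=F'(x)\,\delta+\tfrac12F''(x)\,\delta^2+\rho(q).
\label{Eqn:Taylor}
\end{equation}
There is a constant $C$ such that
\begin{equation}
|\rho(q)|\le C\,|\delta|^3\ln(e/q)\quad\text{for all }q\in(0,1].
\label{Eqn:rho}
\end{equation}
Indeed, the ratio $|\rho(q)|/(|\delta|^3\ln(e/q))$ is continuous on $(0,1]\setminus\{x\}$. It is bounded near $x$ by Taylor's theorem, and near $0$ because $F(q)/\ln(e/q)\to1$.

Now take $q=p_t(j)$ with $t\ge2$. Then
\[
\delta=\frac{Z+\beta(1-mx)}{t-1+m\beta},\qquad Z=N_{j,t-1}-(t-1)x .
\]
Since $Z$ is a sum of $t-1$ independent centered Bernoulli variables, $EZ=0$, $EZ^2=(t-1)x(1-x)$, and $EZ^4\le(t-1)+3(t-1)(t-2)$. Hence
\begin{align*}
E\delta&=\beta(1-mx)/t+O(t^{-2}),\\
E\delta^2&=x(1-x)/t+O(t^{-2}),\\
E|\delta|^3&\le(E\delta^4)^{3/4}=O(t^{-3/2}).
\end{align*}
On every sample path $q\ge\beta/(t-1+m\beta)$, so \eqref{Eqn:rho} gives $E|\rho(q)|=O(t^{-3/2}\ln t)$. Taking expectations in \eqref{Eqn:Taylor} and multiplying by $x$, we obtain
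\[
x\,E\big[F(p_t(j))-F(x)\big]=\frac{\kappa(x)}t+O(t^{-3/2}\ln t).
\]
The errors are summable, and round $1$ contributes a constant to \eqref{Eqn:RS}. Summing over $t$ and $j$ and dividing by $\ln2$ proves \eqref{Eqn:exact}.

It remains to compare constants. By \eqref{Eqn:F1} and \eqref{Eqn:F2},
\[
\kappa(x)\le\beta(mx-1)+\frac{1-x}2+\frac{k(m\beta x+1)}{h(x)}.
\]
The terms $\beta(mp(j)-1)$ sum to zero, so
\begin{equation}
K\le\frac{m-1}2+k\sum_{j=1}^m\frac{m\beta p(j)+1}{h(p(j))}.
\label{Eqn:Ksum}
\end{equation}
For $x\le p_{\max}$ we have $h(x)=x(1/x+c)\ln(1/x+c)\ge xl$, which gives \eqref{Eqn:K}. By \eqref{Eqn:K}, $K/\ln2$ is at most the coefficient in \eqref{Eqn:SKN}. The logarithm in \eqref{Eqn:SKN} equals $\ln n+O(1)$, so \eqref{Eqn:SKN} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm2}}

\begin{proof}
By \eqref{Eqn:F1} and \eqref{Eqn:F2}, the fraction defining $a^*$ is
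\[
A(x):=\frac{F''(x)}{F'(x)^2}=\varphi(h)+\frac{kcxL}{(h+k)^2},
\]
where $\varphi(u)=1-k/(u+k)-k/(u+k)^2$ is nondecreasing for $u>0$. The inequality in \eqref{Eqn:F2} gives $A\le1$, so $\varphi(h)\le A\le1$. As $x\to0$ we have $h\to\infty$ and hence $A\to1$. Thus both minima in the statement are attained.

With $b=2\ln2$, \eqref{Eqn:h} now gives
\[
a^*\ge\varphi(\gamma(c))=a^{**}\ge\varphi(b)=\frac{b^2+(b-1)k}{(b+k)^2}>0 .
\]
In particular $F''>0$, so $f$ is convex. Since
\[
(e^{-aF})''=a\,e^{-aF}(F')^2\,(a-A),
\]
the function $e^{-aF}=e^{-(a\ln2)f}$ is concave exactly when $a\le a^*$.

Finally, $k\varphi(b)\ge b-1$ rearranges to $k(2-b)\ge b^2-b$. This holds for $k\ge1$ because $b^2<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm3}}

\begin{proof}
We follow \cite{BK,HAK}. Let $G=e^{-aF}=2^{-af}$, with $G(0)=0$. By \eqref{Eqn:F1} and Theorem~\ref{Thm2}, $G$ is increasing and concave on $[0,1]$. Fix the outcome sequence. Jensen's inequality applied to \eqref{Eqn:EWOO} gives $G(p_t(y_t))\ge E[w_{t+1}(P)]/E[w_t(P)]$, and therefore
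\begin{equation}
\prod_{t=1}^nG(p_t(y_t))\ge E\prod_{t=1}^nG(P(y_t)).
\label{Eqn:mix}
\end{equation}

Fix $p\in\mathcal D$ with finite total loss. Let $\Lambda$ be the largest $\lambda\in[0,1]$ such that $P\ge\lambda p$ coordinatewise. Monotonicity, concavity and $G(0)=0$ give
\[
G(P(j))\ge G(\Lambda p(j))\ge\Lambda\,G(p(j)).
\]
The right side of \eqref{Eqn:mix} is thus at least $E[\Lambda^n]\prod_tG(p(y_t))$.

The event $\Lambda\ge\lambda$ says that $P$ lies in the shrunken simplex $\lambda p+(1-\lambda)\mathcal D$, so it has probability $(1-\lambda)^{m-1}$. Consequently,
\[
E[\Lambda^n]=\int_0^1n\lambda^{n-1}(1-\lambda)^{m-1}d\lambda
=\binom{n+m-1}{m-1}^{-1}.
\]
Taking logarithms in \eqref{Eqn:mix} proves \eqref{Eqn:adv}.

The binomial coefficient equals $\prod_{i=1}^{m-1}(1+n/i)$. For $n\ge2$, the first factor is at most $n^2$ and each of the others is at most $n$, so the product is at most $n^m$.
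\end{proof}

\end{document}
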